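# Fast evaluation queries and well-conditioned roots for floating-point polynomials in a fixed number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a dense polynomial in a fixed number $n$ of variables, with $N$ floating-point coefficients. The mantissas have $m$ bits, and the nonzero magnitudes lie between $2^{-\tau}$ and $2^\tau$. For every fixed $\varepsilon>0$, a preprocessing of $\widetilde O(N(m^{1+\varepsilon}+\log\tau))$ bit operations on a random access machine lets us evaluate $f$ at any point of the same format in $\widetilde O(m+\log\tau)$ bit operations, with error at most $2^{-m}\sum_j|f_jz^j|$. For $n=1$, this lowers the query time of Imbach and Moroz from quadratic to quasi-linear in $m$, at the price of a factor $m^\varepsilon$ in the preprocessing. For $n\ge2$, it extends their logarithmic dependence on $\tau$ to several variables. For a square system of such polynomials, we also compute all roots with nonzero coordinates and relative condition number at most $2^m$, in $\widetilde O(Nm^{O(1)}\log\tau)$ bit operations. The main tool is a covering of the lifted Newton polytope by Macbeath regions that contain $O(N)$ lattice points in total.

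---

A floating-point number with an $m$-bit mantissa and an exponent bounded by $\tau$ occupies about $m+\log\tau$ bits. In fixed-point form, the same number may need $\tau$ bits. An algorithm designed for a uniform absolute error can therefore be exponentially slower than the size of its floating-point input suggests.

In one variable this difficulty is well understood. Moroz [2] evaluates a polynomial of degree $d$ at $d$ points in $\widetilde O(d(m+\tau))$ bit operations. Imbach and Moroz [1] use the Newton polygon to replace $\tau$ by $\log\tau$, both for evaluation and for finding well-conditioned roots. Their data structure answers a single query in $\widetilde O(m(m+\log\tau))$ bit operations, and their analysis in fact gives $\widetilde O(m^2+\log\tau)$. The Newton polygon also underlies the evaluation scheme of Anton, Mihalache and Vigneron [3], and the multiplication algorithms of van der Hoeven [6] and Bui [7].

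In several variables, Ghosh, Harsha, Herdade, Kumar and Saptharishi [4] obtain almost linear multipoint evaluation in the fixed-point model, with bounded coefficients, bounded points and an absolute error. Lifted Newton polytopes have been used to locate roots coarsely [8]. We know of no earlier multivariate bound, for evaluation or for root finding, that is both quasi-linear in the number of coefficients and polylogarithmic in $\tau$.

We strengthen the evaluation theorem of [1] in two ways. The query time becomes quasi-linear in the size of the query, and the number of variables becomes any constant. The first gain comes from adapting the tables of Kedlaya and Umans [5] to the pieces of the approximation. The second needs a new geometric argument, because [1] sweeps a tangent line along a polygon, and tangent hyperplanes have no such order. We use instead the Macbeath regions of convex geometry [9, 10, 11]. By centering them on a slightly refined lattice, we bound the number of monomials they contain, even when they have volume zero.

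Section 1 states the results. Sections 2 and 3 build the piecewise approximation. Section 4 treats evaluation, Section 5 root finding, and Section 6 general Newton polytopes.

## 1 Preliminaries

**Notations.** The number $n$ of variables is fixed, and constants may depend on it. Let
$$\Pi=\prod_{i=1}^n[0,d_i],\qquad A=\Pi\cap\mathbb Z^n,\qquad N=\#A .$$
Two points of $\Pi$ are at $\ell_1$-distance less than $N$. For a nonzero polynomial $f=\sum_{j\in A}f_jz^j$, put $\widetilde f(|z|)=\sum_j|f_jz^j|$ and $\|f\|_1=\sum_j|f_j|$. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\log$ for $\log_2$.

For $\tau\ge2$, an *$(m,\tau)$-number* is either $0$ or a number $a2^e$ of modulus in $[2^{-\tau},2^\tau]$, where $a$ is a Gaussian integer of $O(m)$ bits and $e\in\mathbb Z$. Let $\mathbb T_\tau$ be the set of $z\in\mathbb C^n$ with $2^{-\tau}\le|z_i|\le2^\tau$ for all $i$.

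All algorithms are deterministic and run on a random access machine with logarithmic cost. The notation $\widetilde O$ omits factors polylogarithmic in $N$, $m$ and $\log\tau$, so we may increase $m$ by $O(\log N)$ for free. Arithmetic, Chinese remaindering, $\exp$ and $\log$ take quasi-linear time [18].

### 1.1 Relative condition number

A relative perturbation of size $2^{-m}$ of the coefficients can change $f(z)$ by $2^{-m}\widetilde f(|z|)$. As in [1], this is the error we allow.

For a system $F=(F_1,\dots,F_n)$ and $z\in(\mathbb C^*)^n$, define
$$\Phi_z(\xi)=\left(\frac{F_\nu(z_1e^{\xi_1},\dots,z_ne^{\xi_n})}{\widetilde F_\nu(|z|)}\right)_{1\le\nu\le n},\qquad J(z)=D\Phi_z(0).$$
The *relative condition number* of a root $\zeta\in(\mathbb C^*)^n$ is $\operatorname{cond}(F,\zeta)=\|J(\zeta)^{-1}\|$, and it is infinite if $J(\zeta)$ is singular. For $n=1$ this is the condition number of [1].

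### 1.2 Newton polytope

Give the exponent $j$ the integer height $h_j=\lfloor-\log|f_j|\rfloor$. If $f_j=0$, give it a large integer height $h_\infty$ instead. Let $h$ be the largest convex function on $\Pi$ with $h(j)\le h_j$ for $j\in A$, and set $h=+\infty$ outside $\Pi$. A *support at $x\in\Pi$* is an affine function $\ell_x\le h$ with $\ell_x(x)=h(x)$. For $s\in\mathbb R^n$, let
$$H(s)=\max_{j\in A}\,(s\cdot j-h_j).$$

Let $s=(\log|z_i|)_i$. If $\|s\|\le\tau'$ and $h_\infty>\tau+1+N\tau'$, this maximum is attained at a nonzero coefficient. Hence
$$|f_jz^j|\le2^{s\cdot j-h_j}\quad\text{and}\quad 2^{H(s)}\le2\widetilde f(|z|).\tag{1}$$

### 1.3 Main results

**Theorem 1 (Evaluation).** *Fix $n\ge1$ and $\varepsilon>0$. Let the $N$ coefficients of $f$ be $(m,\tau)$-numbers.*

*(i) In $\widetilde O(N(m+\log\tau))$ bit operations, one can compute a piecewise approximation $f_{pw}$ with $|f(z)-f_{pw}(z)|\le2^{-m}\widetilde f(|z|)$ on $\mathbb T_\tau$. Each piece is a scaled monomial times a polynomial of degree $O(m+\log N)$ in affine functions of monomials. The pieces have $O(N)$ coefficients in total.*

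*(ii) After $\widetilde O(Nm^{1+\varepsilon})$ further bit operations, the following holds. Given any point $z$ whose coordinates are $(m,\tau)$-numbers, one can compute $f(z)$ with error at most $2^{-m}\widetilde f(|z|)$ in $\widetilde O(m+\log\tau)$ bit operations.*

The query time in (ii) matches the size of a query up to the omitted logarithmic factors. The preprocessing matches the size of the input up to these factors and $m^\varepsilon$.

**Theorem 2 (Root finding).** *For fixed $n$ there is a constant $c$ with the following property. Let $F_1,\dots,F_n$ be nonzero polynomials with exponents in $A$ and $(m,\tau)$-numbers as coefficients. In $\widetilde O(Nm^c\log\tau)$ bit operations, one can approximate a set of distinct nonsingular roots of $F$ in $(\mathbb C^*)^n$, with relative error at most $2^{-m}$ in each coordinate. This set contains every root $\zeta\in(\mathbb C^*)^n$ with $\operatorname{cond}(F,\zeta)\le2^m$.*

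No assumption is made on the other roots, which may be singular or non-isolated. For $n=1$, the bounds of [1] for root finding and for $d$ points given in advance remain better in $m$. In that case our improvement is the query time of Theorem 1(ii).

## 2 Piecewise approximation over cells

Cells take the place of the rings of [1]. A *cell* is a pair $(U,\ell)$, where $U\subset A$ is nonempty and $\ell$ is an affine function. Its size is
$$\operatorname{size}(U)=\#\bigl(\operatorname{conv}(U-U)\cap\mathbb Z^n\bigr).$$
Fix an integer $\mu\ge1$, and put $R=9n(n+1)$ and $C_0=16R+9$. The cell *serves* $s\in\mathbb R^n$ if
$$s\cdot j-h_j\le H(s)-\mu+1\qquad\text{for } j\in A\setminus U,\tag{2}$$
$$|s\cdot j-\ell(j)-H(s)|\le C_0\mu\qquad\text{for } j\in U.\tag{3}$$
Condition (2) says that the monomials outside $U$ are negligible. Condition (3) says that one rescaling, given by $\ell$, works for all points served by the cell.

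**Lemma 3.** *Let the heights be integers bounded by $h_\infty\ge2$ in absolute value. In $\widetilde O(N\log(\mu h_\infty))$ bit operations, one can compute a family of cells such that:*

*(i) $\ell(j)\le h_j$ for every cell and every $j\in A$;*

*(ii) $\sum\operatorname{size}(U)=O(N)$;*

*(iii) every $s\in\mathbb R^n$ is served by some cell.*

*Given a rational $\dot s$ of $O(\log(Nh_\infty))$ bits with $\|s-\dot s\|\le1/N$, a cell serving $s$ is found in $\widetilde O(\log(\mu h_\infty))$ bit operations.*

Section 2.1 collects some lattice tools, and Section 2.2 gives the algorithm. Sections 2.3 to 2.5 prove (ii), (iii) and the complexity bounds.

### 2.1 Lattice tools

Let $K$ be a compact convex set with $K=-K$, let $\Lambda$ be a lattice, and let $t\ge1$. Then
$$\#(tK\cap\Lambda)\le(4t+1)^n\,\#(K\cap\Lambda).\tag{4}$$
Indeed, a volume argument in the span of $K$ covers $tK$ by at most $(4t+1)^n$ translates of $K/2$. Two lattice points in the same translate differ by a point of $K\cap\Lambda$.

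The next lemma is an algorithmic form of the discrete John theorem [12]. The exchange step in its proof is the barycentric spanner construction of [16].

**Lemma 4.** *Let $D\subset\mathbb Z^n$ be a nonempty list of vectors of norm $N^{O(1)}$, and let $K=\operatorname{conv}(D\cup-D)$. In $\widetilde O(\#D)$ bit operations, one can find a basis $b_1,\dots,b_r$ of $\mathbb Z^n\cap\operatorname{span}D$ and powers of two $L_i\ge1$ such that*
$$D\subset\Bigl\{\sum k_ib_i:\ k_i\in\mathbb Z,\ |k_i|\le L_i\Bigr\},\qquad L_ib_i\in O(1)\,K .$$
*In particular, $\prod(2L_i+1)=O(\#(K\cap\mathbb Z^n))$.*

*Proof.* Choose a basis $u_1,\dots,u_r\in D$ of the span. While some element of $D$ has a coordinate of absolute value greater than $2$, exchange it for the corresponding $u_i$. Each exchange at least doubles the volume spanned by the basis, so there are $O(\log N)$ exchanges.

Let $|\cdot|$ be the Euclidean norm for which the $u_i$ are orthonormal. Take an LLL-reduced basis $(b_i)$ for this norm [13]. It satisfies $\prod|b_i|\le2^{r(r-1)/4}\det(b_1,\dots,b_r)$. By Cramer's rule and Hadamard's inequality, $|k_i|\,|b_i|=O(|u|)=O(1)$ for every $u=\sum k_ib_i\in D$.

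Let $L_i$ be the largest $|k_i|$ that occurs, rounded up to a power of two. Then $|L_ib_i|=O(1)$, and $K$ contains the ball of radius $1/\sqrt r$ in the span. The last claim follows from (4). ∎

Let $\Delta$ be a simplex with vertices $v_0,\dots,v_r\in\mathbb Z^n$ and barycenter $x$. Its *probes* are $x$ and the points $p_i=(x+v_i)/2$. They lie in $\frac1q\mathbb Z^n$, where $q=2(n+1)!$. We say that $\Delta$ *spans* a set if every point of the set is an affine combination $\sum\lambda_iv_i$ with all $|\lambda_i|\le2$.

The following is a lattice variant of the shallow-cut method [15].

**Lemma 5.** *Let $T$ be an unknown nonempty set of lattice points in a given box with coordinates $N^{O(1)}$. Suppose we have a test that takes a lattice simplex $\Delta$ in the box spanning $T$. It either accepts $\Delta$, or returns a probe $p$ and an affine function $\psi$, nonconstant on $\Delta$, with $\psi\le\psi(p)$ on $T$.*

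*Then an accepted simplex is found with $O(\log N)$ tests and $(\log N)^{O(1)}$ further bit operations. Each returned $\psi$ is accessed only through the signs of $O(1)$ bounded integer combinations of the values $\psi(v_i)$.*

*Proof.* We maintain a polytope whose set $S$ of lattice points contains $T$, starting with the box. It will have $O(\log N)$ inequalities of $O(\log N)$ bits. Integer programming in fixed dimension is polynomial [14], so we can optimize linear forms over $S$ in time $(\log N)^{O(1)}$. We can thus find an affine basis of $S$. By exchanges as in Lemma 4, we then find a simplex $\Delta$ with vertices in $S$ that spans $S$.

Suppose the test rejects $\Delta$. Put $a_i=\psi(v_i)-\psi(x)$ and $a=\max a_i$. Since $\sum a_i=0$, we have $a>0$ and $a_i/a\in[-n,1]$. With $O(1)$ sign evaluations, round each $a_i/a$ to a multiple $a_i'$ of $\frac1{16(n+1)}$, with error at most $\frac1{16(n+1)}$. A point $\sum\lambda_iv_i$ of $T$ satisfies $\sum\lambda_ia_i/a\le1/2$, and hence
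$$\sum\lambda_ia_i'\le5/8 .$$
Add this inequality to the polytope.

Choose $i$ with $a_i=a$. On the corner of $\Delta$ where $\lambda_i\ge1-\frac1{4(n+1)}$, the left side is at least $3/4-1/32>5/8$. So this corner is removed. It holds a constant fraction of the $r$-volume of $\operatorname{conv}S$, because $\operatorname{vol}\operatorname{conv}S\le4^rr!\operatorname{vol}\Delta$.

The $r$-volume of an $r$-dimensional lattice polytope in the box lies between $1/r!$ and $N^{O(1)}$. The dimension therefore drops after $O(\log N)$ rejections. In dimension $0$ the test must accept. ∎

**Corollary 6.** *Let $Z$ be a convex subset of the box that contains a lattice point. Suppose that, for any probe $p$, we can either confirm $p\in Z$ or produce an affine $\psi$ with $\psi<\psi(p)$ on $Z$. Then $O(\log N)$ such calls yield a simplex that spans $Z\cap\mathbb Z^n$ and has all its probes in $Z$.*

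*Proof.* Take $T=Z\cap\mathbb Z^n$, and accept when all probes lie in $Z$. A separating $\psi$ is nonconstant on $\Delta$, because the affine hull of $\Delta$ contains both $p$ and $T$. ∎

### 2.2 Algorithm

The *Macbeath region* of a point $y\in\Pi$ is
$$M(y)=\{u\in\mathbb R^n:\ h(y+u)+h(y-u)\le2h(y)+2\mu\}.$$
It is compact, convex and symmetric, and $y+M(y)\subset\Pi$. It may have empty interior. Let $\|u\|_y=\inf\{t>0:u\in tM(y)\}\in[0,+\infty]$. Put $\Lambda=\frac1q\mathbb Z^n$ and $X=\Pi\cap\Lambda$, so that $\#X=O(N)$.

**Algorithm 1 (cells).**

1. Compute a support $\ell_x$ at every $x\in\Pi\cap\frac1{q^2R}\mathbb Z^n$.
2. Scan $X$. Whenever the current point $y$ has no owner, call it a *center* and do the following.
   - List $\Lambda\cap R\,M(y)$.
   - Make $y$ the owner of every $x\in X$ that has no owner and satisfies $\|x-y\|_y\le1/4$.
   - Output the cell $(U_y,\ell_y)$, where $U_y=\{j\in A:\|j-y\|_y\le R\}$, unless $U_y$ is empty.

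**Location of $\dot s$.** Compute $H(\dot s)$, and let $\gamma(x)=h(x)-\dot s\cdot x+H(\dot s)\ge0$. Apply Corollary 6 to $Z=\{\gamma\le\mu\}$, separating a probe $p\notin Z$ by $\psi(u)=\ell_p(u)-\dot s\cdot u$. Return the cell of the owner of the barycenter of the resulting simplex.

Property (i) holds because $\ell_y(j)\le h(j)\le h_j$.

### 2.3 Bound on the cumulated size

Nearby Macbeath regions are comparable [9]. We prove the form we need.

**Lemma 7.** *If $\|y'-y\|_y\le1/4$, then $\frac12\|u\|_y\le\|u\|_{y'}\le4\|u\|_y$ for all $u$.*

*Proof.* Let $g=h-\ell_y$. Then $g\ge0$ and $g(y)=0$, and replacing $h$ by $g$ changes no Macbeath region. By convexity,
$$0\le g(y+u)\le2\mu\|u\|_y\qquad\text{when }\|u\|_y\le1.\tag{5}$$
If $\|u\|_y\le1/4$, then $g(y'\pm u)\le\mu$, so $u\in M(y')$. This proves the upper bound.

Now let $u\in M(y')$. Then $g(y'+u)+g(y'-u)\le2g(y')+2\mu\le3\mu$. The point $y\pm u/2$ is the midpoint of $y'\pm u$ and $2y-y'$, and $g(2y-y')\le\mu/2$. Hence $g(y+u/2)+g(y-u/2)\le2\mu$, which means $u/2\in M(y)$. ∎

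The sets $y+\frac1{36}M(y)$, for $y$ a center, are pairwise disjoint. Suppose that $p$ lies in those of $y$ and of a later center $y'$. Lemma 7, applied twice, gives $\|u\|_y\le2\|u\|_p\le8\|u\|_{y'}$. Then $\|y'-y\|_y\le\frac1{36}+\frac8{36}=\frac14$, so $y'$ already had an owner, a contradiction.

These sets lie in $\Pi$, and their centers lie in $\Lambda$. Therefore $\sum_y\#(\Lambda\cap\frac1{36}M(y))\le\#X$. By (4), for every constant $C$,
$$\sum_{y\text{ center}}\#\bigl(\Lambda\cap C\,M(y)\bigr)=O(N).\tag{6}$$
Since $\operatorname{conv}(U_y-U_y)\subset2R\,M(y)$, this proves (ii).

### 2.4 Correctness of the location

Let $v_0,\dots,v_r$ be the vertices of the simplex found for $\dot s$. Its barycenter $x$ lies in $X\cap Z$. Let $y$ be the owner of $x$.

For $r\ge1$, the set $Z$ contains the probe $x+\frac12(v_i-x)$. It also contains $x-\frac1{2r}(v_i-x)$, which is the average of the probes $p_k$ with $k\ne i$. Thus $\gamma\le\mu$ at both points $x\pm\frac1{2n}(v_i-x)$. Since $\gamma(x)\ge0$ and $\gamma-h$ is affine, we get $\|v_i-x\|_x\le2n$. This also holds trivially for $r=0$.

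The simplex spans $Z\cap\mathbb Z^n$, so every $j\in Z\cap\mathbb Z^n$ has $\|j-x\|_x\le4n(n+1)$. By Lemma 7,
$$\|j-y\|_y\le8n(n+1)+\tfrac14\le R .$$
Hence $Z\cap\mathbb Z^n\subset U_y$. Every $j\in A\setminus U_y$ therefore satisfies $h_j-\dot s\cdot j+H(\dot s)\ge\gamma(j)>\mu$.

Next let $\|u\|_y\le1/4$. Then $u\in M(x)$ by Lemma 7, so $\gamma(x+u)+\gamma(x-u)\le4\mu$ and $0\le\gamma(x+u)\le4\mu$. By (5), the function $g=h-\ell_y$ satisfies $0\le g(x+u)\le\mu$. So the affine function
$$\chi(v)=\ell_y(v)-\dot s\cdot v+H(\dot s),$$
which equals $\gamma-g$ on $\Pi$, is bounded by $4\mu$ in absolute value on $x+\frac14M(y)$. Every $j\in U_y$ has $\|j-x\|_y\le R+\frac14$, and so $|\chi(j)|\le4\mu+4\mu(4R+1)$.

Finally, replacing $\dot s$ by $s$ changes $H(\dot s)-\dot s\cdot j$ by at most $1$. This proves (2) and (3), and thus (iii). The existence argument does not use the bit size of $\dot s$.

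### 2.5 Complexity

We first bound step 1, using parametric search in the manner of [17].

**Lemma 8.** *Supports at all points of $\Pi\cap\frac1{q^2R}\mathbb Z^n$, with coefficients of $O(\log(Nh_\infty))$ bits, can be computed in $\widetilde O(N\log h_\infty)$ bit operations. Given these supports and a rational $s$ of $O(\log(Nh_\infty))$ bits, one can compute $H(s)$ in $\widetilde O(\log h_\infty)$ bit operations.*

*Proof. From supports to $H$.* Apply Lemma 5 to the set $T$ of exponents that attain $H(s)$. At the barycenter $x$, take $\psi(u)=\ell_x(u)-s\cdot u$. For $j\in T$ we have $\psi(j)\le-H(s)\le\psi(x)$. Accept when $\psi$ is constant on the simplex. In that case $\psi(x)=-H(s)$, that is,
$$H(s)=s\cdot x-h(x).$$
The affine function $s'\mapsto s'\cdot x-h(x)$ is then a minorant of $H$ that is exact at $s$. This procedure accesses $s$ only through the signs of $O(\log N)$ affine forms, each of $O(\log(Nh_\infty))$ bits.

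*From $H$ to supports.* Split the lattice points of the box into two nearly equal boxes, and compute their supports recursively. The recursion has depth $O(\log N)$, and each level has $O(N)$ supports. The function $H$ of the whole box is the maximum of those of the halves. So we have a procedure for $H$ of the above kind, with at most $k=O(\log N)$ sign tests. It remains to find one support in $\widetilde O(\log h_\infty)$ bit operations.

A support at $x$ is $u\mapsto s\cdot u-H(s)$, where $s$ maximizes the concave function $\phi(s)=s\cdot x-H(s)$. The slope of a lower facet above $x$ is a maximizer. By Cramer's rule, we may thus restrict $s$ to a cube of side $N^{O(1)}h_\infty$. At any $s$, our procedure returns an affine majorant of $\phi$ that is exact at $s$.

For a nonempty set $\mathcal S$ of such majorants, let $\phi_{\mathcal S}$ be their minimum. For an affine subspace $E$ meeting the cube, let $\operatorname{opt}_{\mathcal S}(E)$ be the lexicographic maximum of $(\phi_{\mathcal S}(s),s)$ over the points of $E$ in the cube. Define $\operatorname{opt}(E)$ in the same way from $\phi$. Enlarging $\mathcal S$ can only decrease $\operatorname{opt}_{\mathcal S}(E)$, which never falls below $\operatorname{opt}(E)$.

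The routine $\operatorname{Solve}(E)$ returns a set $\mathcal S$ with $\operatorname{opt}_{\mathcal S}(E)=\operatorname{opt}(E)$. It starts with any one majorant and repeats the following round.

- Find the point $s$ attaining $\operatorname{opt}_{\mathcal S}(E)$, and run the procedure at $s$.
- If $\phi_{\mathcal S}(s)=\phi(s)$, return $\mathcal S$.
- Otherwise add the new majorant to $\mathcal S$. Also add $\operatorname{Solve}(E')$ for each sign test just made whose zero set cuts $E$ in a hyperplane $E'$ that meets the cube.

The other tests have constant sign on the part of $E$ in the cube.

Suppose that $\mathcal S$ contains $\operatorname{Solve}(E')$. If $s\in E'$, then $\operatorname{opt}_{\mathcal S}(E)=\operatorname{opt}(E')$, and the routine stops. Otherwise, no later set $\mathcal S'\supset\mathcal S$ has its optimal point $s'$ strictly on the other side of $E'$. For then the open segment from $s$ to $s'$ would meet $E'$ at a point $p$. By concavity, in lexicographic order,
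$$(\phi_{\mathcal S}(p),p)>\operatorname{opt}_{\mathcal S'}(E)\ge\operatorname{opt}(E')=\operatorname{opt}_{\mathcal S}(E'),$$
which is impossible.

By induction on $i$, until the routine stops, the first $i$ tests have fixed outcomes from round $i+1$ on. The returned majorant is thus fixed from round $k+1$ on, and the routine stops by round $k+2$. It makes $O(k^2)$ recursive calls in dimension one less, hence $(\log N)^{O(1)}$ calls in all.

Each optimum is found by enumerating the vertices of a linear program of fixed dimension with $(\log N)^{O(1)}$ constraints. The final optimum is a vertex of the program defined by the original heights and the cube, so bit sizes do not grow from one level to the next. ∎

It remains to list $\Lambda\cap R\,M(y)$ in step 2. Apply Corollary 6 to $Z=qR\,M(y)$, inside the box $qR\bigl((\Pi-y)\cap(y-\Pi)\bigr)$. Write $u'=u/(qR)$. A probe $p$ is tested, and separated if necessary, by
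$$\psi(u)=\ell_{y+p'}(y+u')+\ell_{y-p'}(y-u'),$$
which uses only supports from step 1.

The vertices $v_i=2p_i-x$ of the resulting simplex lie in $3Z$. Apply Lemma 4 to them, and multiply the $L_i$ by $2(n+1)$. This gives a lattice box that contains $Z\cap\mathbb Z^n$ and lies in $O(1)\,Z$. We enumerate it and decide the conditions of step 2 by looking up values of $h$. By (6), the total number of points enumerated is $O(N)$.

A location costs one evaluation of $H$ and one use of Corollary 6. This completes the proof of Lemma 3.

## 3 Piecewise approximation over angular sectors

We now prove Theorem 1(i). Apply Lemma 3 with $\mu=m+\lceil\log N\rceil+4$ and $h_\infty=\lceil(N+2)\tau\rceil$. Let $z\in\mathbb T_\tau$, and let $(U,\ell)$ serve $s=(\log|z_i|)_i$. By (1) and (2),
$$\sum_{j\notin U}|f_jz^j|\le N2^{2-\mu}\widetilde f(|z|)\le2^{-m-2}\widetilde f(|z|).\tag{7}$$

### 3.1 Reduction to a dense polynomial

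Choose $j_0\in U$ and apply Lemma 4 to $U-j_0$. This gives vectors $b_i$ and lengths $L_i$ with $\prod(2L_i+1)=O(\operatorname{size}(U))$. Let $\sigma$ be the gradient of $\ell$. By (3), $|(s-\sigma)\cdot u|\le2C_0\mu$ on $\operatorname{conv}(U-U)$. Hence, for an integer constant $C_1$,
$$|(s-\sigma)\cdot b_i|\le C_1\mu/L_i.\tag{8}$$

Put $j_1=j_0-\sum L_ib_i$. Each $j\in U$ is $j_1+\sum k_ib_i$ with $0\le k_i\le2L_i$. Define
$$w_i=z^{b_i}\,2^{-\sigma\cdot b_i-C_1\mu/L_i},\qquad G(w)=\sum_{j\in U}f_j\,2^{\ell(j)+C_1\mu\sum k_i/L_i}\,w^k .$$
Then $|w_i|\le1$ by (8), and
$$\sum_{j\in U}f_jz^j=z^{j_1}2^{-\ell(j_1)}\,G(w).\tag{9}$$

We have $|f_j|2^{\ell(j)}\le1$ by Lemma 3(i). Together with (1), (3) and (8), this gives an integer constant $C_2$ with
$$\|G\|_1\le2^{C_2\mu},\qquad|z^{j_1}|\,2^{-\ell(j_1)}\le2^{C_2\mu}\widetilde f(|z|).$$
It therefore suffices to approximate $G$ on the unit polydisk with absolute error $2^{-(C_2+1)\mu}$. This is a fixed-point problem at precision $O(\mu)$. We round the coefficients of $G$ accordingly, at a cost of $\widetilde O(m+\log\tau)$ each.

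### 3.2 Reduction of the degree

We use Moroz's hyperbolic approximation [2, Definitions 1 and 2, Theorem 1], in the following form.

> Let $e\ge1$ and $p\ge2$, and put $p'=\min(p-1,e)$. There are $O(e/p')$ explicit affine maps $a(t)=a_0+a_1t$, depending only on $e$ and $p$, whose images of the unit disk cover the unit disk. They satisfy $|a_0|+|a_1|\le1+p/e$. The image disks form $O(\log(2e))$ rings and are equally spaced in each ring. Given $g$ of degree at most $e$ with $\|g\|_1\le2^\beta$, $\beta\ge1$, one can compute for all these maps polynomials $g_a$ of degree at most $p'$ with $\|g\circ a-g_a\|_1\le3\cdot2^{-p}\|g\|_1$. The total cost is $\widetilde O(e(p+\beta))$ bit operations.

In particular, $\|g_a\|_1\le4^p\|g\|_1$.

We apply this to one variable at a time. Let $G_0=G$ and $p_i=3^ip_0$. Obtain $G_i(t_1,\dots,t_i,w_{i+1},\dots,w_r)$ by applying the result, with $e=2L_i$ and $p=p_i$, to every univariate polynomial in $w_i$ that makes up $G_{i-1}$. There is one polynomial $G_i$ for each choice of the first $i$ maps. Each step multiplies the total number of coefficients by $O(1)$.

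We have $\|G_{i-1}\|_1\le4^{p_1+\dots+p_{i-1}}\|G\|_1=2^{p_i-3p_0}\|G\|_1$. Suppose that $w_i=a^{(i)}(t_i)$, with all $|w_i|\le1$ and $|t_i|\le1$. Then step $i$ changes the value by at most $3\cdot2^{-p_i}\|G_{i-1}\|_1$. Thus
$$|G(w)-G_r(t)|\le3n\,2^{-3p_0}\|G\|_1.\tag{10}$$
A choice $p_0=O(\mu)$ gives the required accuracy.

The pieces of $f_{pw}$ are the functions $z^{j_1}2^{-\ell(j_1)}G_r(t)$. By (7), (9) and (10), their error is at most $2^{-m-1}\widetilde f(|z|)$. A cell contributes $O(\operatorname{size}(U))$ coefficients and costs $\widetilde O(\operatorname{size}(U)(m+\log\tau))$. Lemma 3(ii) now gives Theorem 1(i).

## 4 Evaluation

Horner's rule on a piece costs $\widetilde O(m^{n+1})$. We replace it by table lookups. The two rounds of Chinese remaindering below are due to Kedlaya and Umans [5], and the passage from approximate to exact evaluation follows [4].

**Lemma 9.** *Fix $\eta>0$. Let $g$ have at most $n$ variables and degree less than $e_i=O(B)$ in $t_i$, and put $K=\prod e_i$. Assume that $\|g\|_1\le2^B$ and that $2^Bg$ has Gaussian integer coefficients. After $\widetilde O(K^{1+\eta}B)$ bit operations, one can evaluate $g$ with error $2^{-B}$, at any $O(B)$-bit dyadic point of the unit polydisk, in $\widetilde O(B)$ bit operations.*

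*Proof.* We may assume that $B$ is large. Let $\delta=\lceil\log B\rceil^{\lceil3/\eta\rceil}$, and write all exponents in base $\delta$. Then $g(t)=\Gamma(y)$, where $y$ lists the powers $t_i^{\delta^a}$. The polynomial $\Gamma$ has $k=O(\log B)$ variables and degree less than $\delta$ in each, with $\delta^k\le\delta^nK$.

Round $y$ to $O(B)$ bits inside the unit polydisk, so that the value changes by at most $2^{-B}$. After clearing denominators, we must evaluate exactly a fixed polynomial over $\mathbb Z[\mathrm i]$. Its coefficients, arguments and value have modulus less than $2^{E-1}$, for some $E=O(k\delta B)$. The ring homomorphism
$$\mathbb Z[\mathrm i]\to\mathbb Z/(2^{2E}+1),\qquad \mathrm i\mapsto2^E,$$
is injective on such numbers, and is easily inverted on them. So it suffices to evaluate exactly an integer polynomial with $O(E)$-bit coefficients at an $O(E)$-bit integer point.

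That value has $O(k\delta E)$ bits. It is determined by its residues modulo the primes $p\le P$, for some $P=O(k\delta E)=\widetilde O(B)$. For each such $p$, reduce the coefficients and the point to integers in $[0,p)$. The reduced polynomial takes a value at most $\delta^kP^{k\delta+1}$ at the reduced point. This value is determined by its residues modulo the primes $p'\le P'$, where
$$\delta\le P'=O(k\delta\log P),\qquad\text{so that}\qquad P'\le\delta^{1+\eta}.$$

For each pair $(p,p')$, tabulate the reduced polynomial on all of $\mathbb F_{p'}^k$, one variable at a time. This costs $P'^{\,k+O(1)}=\widetilde O(K^{1+\eta})$ per pair, and there are $\widetilde O(B)$ pairs. A query performs $k$ multimodular reductions, one lookup per pair, and two rounds of Chinese remaindering. The total is $\widetilde O(B)$. ∎

**Proof of Theorem 1(ii).** Apply Lemma 9 to every $G_r$, with $B=O(\mu)$ and $\eta=\varepsilon/n$. Each piece has $K=O(\mu^n)$ coefficients, and the sum of the $K$ is $O(N)$. So the tables cost $\widetilde O(Nm^{1+\varepsilon})$.

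A query $z\in\mathbb T_\tau$ is answered as follows, with a large constant $C$.

1. Approximate $s$ within $1/N$, and locate a cell serving it.
2. Compute $w$ and $z^{j_1}2^{-\ell(j_1)}$ with relative error $2^{-2C\mu}$. This uses repeated squaring in floating-point arithmetic, with exponents of $O(\log(Nm\tau))$ bits.
3. For each $i$, inspect the disks closest in argument to $w_i$ in each ring. This yields a map $a^{(i)}$ and a dyadic $t_i$ with $|t_i|\le1$ and $|a^{(i)}(t_i)-w_i|\le2^{-C\mu}$.
4. Evaluate $G_r(t)$ by Lemma 9, and multiply by $z^{j_1}2^{-\ell(j_1)}$.

The polynomial $G$ has norm $2^{O(\mu)}$ and degree $O(N)$. For large $C$, the perturbation of $w$ in step 3 thus changes $G(w)$ negligibly and at most doubles the bound (10). Each step costs $\widetilde O(m+\log\tau)$.

Points with zero coordinates are handled by preprocessing the $2^n$ restrictions of $f$ to coordinate subspaces. ∎

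## 5 Root finding

As in [1], we compute candidates from local approximations and then certify them. The certificate is the following standard fact.

**Lemma 10.** *Let $\Psi$ be holomorphic near the ball $\|\xi\|\le\rho$, and let $J$ be a matrix with $\|J^{-1}\|\le\kappa$. Suppose that $\|D\Psi-J\|\le1/(2\kappa)$ on the ball and that $\|\Psi(0)\|\le\rho/(2\kappa)$. Then $\Psi$ has exactly one zero in the ball. This zero is nonsingular and has norm at most $2\kappa\|\Psi(0)\|$.*

*Proof.* The map $\xi\mapsto\xi-J^{-1}\Psi(\xi)$ sends the ball into itself and has derivative of norm at most $1/2$. ∎

We increase $m$ so that $2^m\ge CN^2$ for a large constant $C$. Differentiating term by term gives
$$\|D\Phi_z(\xi)-J(z)\|\le2N^2\|\xi\|\le2^m\|\xi\|\qquad\text{for }\|\xi\|\le2^{-m}.\tag{11}$$

### 5.1 Algorithm

Put $\mu=14m$, $\tau'=n!\,N^n(2\tau+3m)$ and $\tau''=N\tau'+\tau+1$.

**A. Cells.** Apply Lemma 3 to the Cayley polynomial $\sum_\nu u_\nu F_\nu(z)$, with $h_\infty>\tau+1+2^nN\tau''$. It has $2n$ variables, and its exponents lie in $A\times\{0,1\}^n$. The constants $C_0$ and $C_1$ now refer to dimension $2n$.

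For a cell $(U,\ell)$, let $U_\nu=\{j:(j,\mathbf e_\nu)\in U\}$, where $\mathbf e_\nu$ is the $\nu$-th unit vector. Choose $j_\nu\in U_\nu$ and put $D=\bigcup_\nu(U_\nu-j_\nu)$. Skip the cell if some $U_\nu$ is empty or if $D$ does not span $\mathbb R^n$. Otherwise, since $D\times\{0\}\subset U-U$, Lemma 4 gives a basis $b_1,\dots,b_n$ of $\mathbb Z^n$ with $\prod L_i=O(\operatorname{size}(U))$.

Let $\sigma$ consist of the first $n$ coordinates of the gradient of $\ell$. The coordinates $\theta_i=b_i\cdot(\ln z-\sigma\ln2)$ identify $(\mathbb C^*)^n$ with $(\mathbb C/2\pi\mathrm i\mathbb Z)^n$. In these coordinates,
$$\sum_{j\in U_\nu}F_{\nu,j}z^j=z^{j_\nu}2^{-\ell(j_\nu,\mathbf e_\nu)}E_\nu(\theta),\qquad E_\nu(\theta)=\sum_{|k_i|\le L_i}c_{\nu,k}\,e^{k\cdot\theta},$$
where $|c_{\nu,k}|\le1$ by Lemma 3(i).

**B. Local systems.** For all integers $|a_i|\le C_1\mu$ and $0\le a_i'<8L_i$, substitute
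$$\theta_i=(a_i+\mathrm i\pi a_i'/4+t_i)/L_i .$$
On $\|t\|\le4$ we have $|E_\nu|\le2^{O(\mu)}$. By Cauchy's inequalities, a Taylor polynomial $T_\nu(t)$ of degree $O(\mu)$, with coefficients rounded to $O(\mu)$ bits, satisfies
$$|T_\nu-E_\nu|\le2^{-(C_0+1)\mu}\qquad\text{on }\|t\|\le2.\tag{12}$$
The coefficient of $t^\alpha$ in $E_\nu$ is
$$\sum_kc_{\nu,k}\prod_i\frac{(k_i/L_i)^{\alpha_i}}{\alpha_i!}\,e^{k_ia_i/L_i}\,e^{2\pi\mathrm ik_ia_i'/(8L_i)} .$$
For fixed $\nu$, $a$ and $\alpha$, one fast Fourier transform computes it for all $a'$.

**C. Candidates.** For each local system $T$, the set
$$\{t:\ \|t\|\le2,\ T(t)=0,\ \det DT(t)\ne0\}$$
is finite and semi-algebraic. In a fixed number of variables, the points of such a set can be approximated in time polynomial in the degree, the coefficient size and the number of bits required [19, 20]. Compute them to $O(\mu)$ bits and convert them to floating-point points $z$, with error at most $2^{-12m}$ in $\ln z$. Discard those outside $\mathbb T_{\tau'+1}$.

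**D. Certification.** Use Theorem 1 at precision $O(m)$ to evaluate $F_\nu$, $z_i\partial_iF_\nu$ and $\widetilde F_\nu$ at each candidate. This precision suffices for a test with two guarantees:

- it accepts $z$ if $\|J(z)^{-1}\|\le2^{m+1}$ and $\|\Phi_z(0)\|\le2^{-9m}$;
- it accepts $z$ only if $\|J(z)^{-1}\|\le2^{m+3}$ and $\|\Phi_z(0)\|\le2^{-8m}$.

Insert the accepted points one by one into a search tree, keyed by the position of $\ln z$ in a grid of mesh about $2^{-5m}$ on $(\mathbb C/2\pi\mathrm i\mathbb Z)^n$. Discard a point if its grid box or an adjacent one is already occupied. Return the remaining points.

By Lemma 3(ii), there are $O(N\mu^n)$ local systems and $N\mu^{O(1)}$ candidates. The total cost is therefore $\widetilde O(Nm^{O(1)}\log\tau)$.

### 5.2 The returned points isolate distinct roots

Let $z$ be accepted. By (11), Lemma 10 applies to $\Phi_z$ with $\rho=2^{-4m}$ and $\kappa=2^{m+3}$. So there is exactly one root $ze^\xi$ with $\|\xi\|\le2^{-4m}$. It is nonsingular and satisfies $\|\xi\|\le2^{-6m}$.

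In logarithmic coordinates, two accepted points with the same root are at distance at most $2^{1-6m}$. Two accepted points with different roots are at distance at least $2^{-4m}-2^{-6m}$. Step D thus keeps exactly one point for each root found.

### 5.3 Every well-conditioned root is returned

Let $\operatorname{cond}(F,\zeta)\le2^m$ and $s=(\log|\zeta_i|)_i$.

*The dominant exponents span $\mathbb R^n$.* Let
$$W_\nu=\{j:\ |F_{\nu,j}\zeta^j|\ge2^{-3m}\widetilde F_\nu(|\zeta|)\},$$
and pick $j_\nu^*\in W_\nu$. Since $F_\nu(\zeta)=0$, row $\nu$ of $J(\zeta)$ equals
$$\sum_j(j-j^*_\nu)\,F_{\nu,j}\zeta^j/\widetilde F_\nu(|\zeta|).$$
A real vector $v$ of norm $1$ orthogonal to all the sets $W_\nu-j_\nu^*$ would give $\|J(\zeta)v\|\le N^22^{-3m}<2^{-m}$. So these sets together span $\mathbb R^n$. Each of their elements $u$ satisfies $|s\cdot u|\le2\tau+3m$, and Cramer's rule gives $\|s\|\le\tau'$.

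*Some local system contains $\zeta$ in its domain.* Let $H_\nu$ be the function $H$ of $F_\nu$, taken over its nonzero coefficients. The slope $(s,-H_1(s),\dots,-H_n(s))$ has norm at most $\tau''$. The function $H$ of the Cayley polynomial vanishes at this slope. Take a cell serving it. By (2) and (3),
$$|F_{\nu,j}\zeta^j|\le2^{2-\mu}\widetilde F_\nu(|\zeta|)\ \ (j\notin U_\nu),\qquad|\zeta^{j_\nu}|\,2^{-\ell(j_\nu,\mathbf e_\nu)}\le2^{C_0\mu+1}\widetilde F_\nu(|\zeta|).\tag{13}$$
In particular $W_\nu\subset U_\nu$, so the cell is not skipped. Inequality (8) holds as before. Hence, for some choice of $a$ and $a'$, the root $\zeta$ has local coordinates $t^*$ with $\|t^*\|\le1$.

*That system has a nonsingular zero near $\zeta$.* The point $\zeta e^\xi$ has local coordinates $t(\xi)=t^*+(L_ib_i\cdot\xi)_i$. Since $\|L_ib_i\|=O(N)$, we have $\|t(\xi)\|\le2$ for $\|\xi\|\le2^{-m}$. On this ball define
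$$\Psi_\nu(\xi)=(\zeta e^\xi)^{j_\nu}\,2^{-\ell(j_\nu,\mathbf e_\nu)}\,T_\nu(t(\xi))/\widetilde F_\nu(|\zeta|).$$
By (12) and (13),
$$\|\Psi-\Phi_\zeta\|\le(8N+4)2^{-\mu}\le2^{-13m}.$$
On the ball $\|\xi\|\le2^{-4m}$, Cauchy's inequality and (11) then give
$$\|D\Psi-J(\zeta)\|\le2^{1-12m}+2^{-3m}\le2^{-m-1}.$$
By Lemma 10, $\Psi$ has a nonsingular zero of norm at most $2^{1-12m}$. It corresponds to a nonsingular zero of $T$ with $\|t\|\le2$. Step C therefore produces a candidate $z=\zeta e^\xi$ with $\|\xi\|\le2^{-11m}$.

*The candidate is accepted.* The ratios $\widetilde F_\nu(|z|)/\widetilde F_\nu(|\zeta|)$ lie between $e^{-N\|\xi\|}$ and $e^{N\|\xi\|}$. With (11), this gives $\|J(z)^{-1}\|\le2^{m+1}$ and $\|\Phi_z(0)\|\le4N\|\xi\|\le2^{-9m}$. So $z$ is accepted, and by Section 5.2 its root is $\zeta$. This proves Theorem 2. ∎

## 6 Applications

Monomial changes of variables are cheap in floating-point arithmetic. As a result, the cost depends on the volume of the Newton polytope rather than on the degrees.

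**Corollary 11.** *Fix $n$. Suppose that the input polynomials are given as lists of terms, with exponents bounded by $d$ and $(m,\tau)$-numbers as coefficients. Suppose that the convex hull $P$ of all the exponents has dimension $n$, and let $V=n!\operatorname{vol}P$. Then Theorem 1(ii), for points with nonzero coordinates, and Theorem 2 hold with $N$ replaced by $V$, up to factors polylogarithmic in $d$.*

*Proof.* Blichfeldt's inequality says that an $n$-dimensional lattice polytope $Q$ has at most $n!\operatorname{vol}Q+n$ lattice points. The Rogers–Shephard inequality says that $\operatorname{vol}(P-P)\le\binom{2n}n\operatorname{vol}P$. So $P-P$ has $O(V)$ lattice points.

By Lemma 4, a translation and a unimodular change of basis send all the exponents into a box with $O(V)$ lattice points. The substitution $w_i=z^{b_i}$ is an automorphism of $(\mathbb C^*)^n$. It multiplies $f$ and $\widetilde f$ by monomials of the same modulus. It changes $\tau$, relative errors and condition numbers by factors $d^{O(1)}$. Increasing $m$ by $O(\log d)$ absorbs these changes. ∎

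By Kushnirenko's theorem, a generic system with Newton polytope $P$ has exactly $V$ roots in $(\mathbb C^*)^n$. Suppose that $V$ is known, and that the system has $V$ such roots with condition numbers at most $\kappa$, where $\kappa\ge2$. Doubling the precision until $V$ roots are certified finds them all in $\widetilde O(V(m+\log\kappa)^c\log\tau)$ bit operations, again up to factors polylogarithmic in $d$.

These results are asymptotic. The constants grow quickly with $n$ and $1/\varepsilon$, and we have not implemented the algorithms. We do not know how to remove the factor $m^\varepsilon$ from Theorem 1(ii), or how to make Theorem 2 quasi-linear in $m$ for $n\ge2$.
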